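\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathcal{R}}

\begin{document}

\title{The price of aggregating classifiers\\ when one of them is nearly perfect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well $M\ge2$ arbitrary binary classifiers, each of which takes $k$ training observations, can be aggregated from $n=k+l$ iid observations when one of them has expected error at most $\beta\le1/2$. Rules based on a single split of the sample have a worst case error of order at least $1/l$, even if $\beta=0$. We construct a rule whose error for $l=1$ is at most $4\sqrt{M\beta}+M/(n+1)$. We also prove lower bounds for all rules, on any uncountable separable and complete metric space, in the worst case over classifiers and distributions. For $l=0$ and $\beta>0$ nothing beats a coin toss. For fixed $M$ and all $k,l\ge1$ the optimal error is of order $\beta+\sqrt{\beta/l}+1/n$, and our rule attains it without knowing $\beta$. The dependence on $M$ is determined in part of the range. The bounds concern the error itself, not its excess over the Bayes risk.
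\end{abstract}

\section{Introduction}
An aggregation method has to use its data twice: to train a list of classifiers, the experts, and to decide how to combine them. The usual solution is to give $k$ observations to the experts and to keep the other $l=n-k$ for the second task. This is done in hold-out selection (Devroye et al.\ \cite[Chapter 22]{dgl}), in aggregation with exponential weights (Lecu\'e \cite{lecue}), and in the nonlinear methods that grew out of Mojirsheibani \cite{mojir}, such as COBRA (Biau et al.\ \cite{cobra}) and the classifier $g_T$ of Cholaquidis et al.\ \cite{cfkl}. The last authors prove two results on the size of $l$. If a strict majority of the experts approach the Bayes rule at rate $\beta_k$, then a version of $g_T$ has excess risk $\mathcal O(\max\{e^{-Cl},\beta_k\})$, so that $l$ of order $\log k$ preserves a polynomial rate. Without such a majority, $g_T$ is within $\mathcal O_k(l^{-1/2})$ of the best expert.

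Both results need $l\to\infty$. So do the oracle inequalities for procedures with several splits, such as cross validation (van der Vaart et al.\ \cite{vdv}) and aggregated hold-out (Maillard et al.\ \cite{agghoo}). In all the published inequalities for arbitrary experts that we know of, the remainder is at least of order $1/l$, even when one expert makes no errors. Better bounds for cross validation rest on the stability of the experts (Kearns and Ron \cite{kr}). Without it, cross validation may estimate the risk no better than a single fold (Nachum et al.\ \cite{nuw}). Further limits on assessing a learning algorithm from its own sample are given by Gastpar et al.\ \cite{gnsw} and Luo and Barber \cite{lb}. All this suggests that a long validation sample is needed to find the good expert.

We show that it is not needed when that expert has a small expected error $\beta$. For a fixed number of experts, one spare observation gives an error that tends to zero with $\beta$ and $1/n$, with no assumption on the other experts or on the distribution. With no spare observation this is impossible. For every $l\ge1$ the optimal worst case error is of order
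\[
\beta+\sqrt{\beta/l}+1/n .
\]
Thus the term $1/l$ of the hold-out can be replaced by $1/n$, but no method can remove the term $\sqrt{\beta/l}$. The latter is present even if exactly half of the experts are good, so the first result of \cite{cfkl} has no distribution-free counterpart once the strict majority is lost.

Our rule combines known ingredients. Its analysis rests on the tournament argument of Barber et al.\ \cite{jack} for the jackknife+, a method for prediction intervals closely related to the cross-conformal predictors of Vovk \cite{vovk}. The final vote is a weighted majority (Littlestone and Warmuth \cite{lw}), studied with the permutation argument of Haussler et al.\ \cite{hlw}. The idea of supplementing cross validation with a measure of stability appears, for instance, in Lim and Yu \cite{limyu}. The main lower bound borrows from secret sharing (Shamir \cite{shamir}) the fact that two points reveal the slope of a line and one point does not.

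The rule is defined in Section \ref{setup}. The upper and lower bounds are stated in Section \ref{results}. Section \ref{examples} shows by two examples that neither a single split nor ordinary cross validation attains them, and Section \ref{conclusion} lists what remains open. The Appendix contains the proofs.

\section{The setup}\label{setup}

Let $\mathcal F$ be a separable and complete metric space, and let $(X,Y)$ and the elements of $\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ be iid in $\mathcal F\times\{0,1\}$. We write $n=k+l$ with $k\ge1$, and $L^*$ for the Bayes risk. An \emph{expert} $g_{mk}$, $m=1,\dots,M$, is a measurable procedure that turns $k$ observations into a classifier. Its expected error is
\[
L_{mk}=\PP\big(g_{mk}(X)\ne Y\big),
\]
where the probability includes the training sample. If an expert depends on the order of its training observations, we present them in a uniformly random order, drawn independently for each fit.

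Assume that $l\ge1$ and put
\[
b=\lceil l/2\rceil,\qquad K=\lfloor k/b\rfloor+1 .
\]
We use the first $k+2b-1$ observations, that is, all of them if $l$ is odd and all but one if $l$ is even. Among their indices we fix disjoint sets $I_1,\dots,I_K$ of size $b$ and $I_0$ of size $b-1$. Removing $I_0\cup I_j$ leaves exactly $k$ observations, and we call $g_m^{(j)}$ the $m$-th expert trained on them. The majority vote of these $K$ fits and the number of dissenting fits are
\[
v_m(x)=\II_{\{\sum_{j=1}^K g_m^{(j)}(x)>K/2\}},\qquad
\delta_m(x)=\sum_{j=1}^K\II_{\{g_m^{(j)}(x)\ne v_m(x)\}} .
\]
To classify $x$, we give each expert the score
\begin{equation}\label{score}
S_m(x)=\sum_{j=1}^K\sum_{i\in I_j}\II_{\{g_m^{(j)}(X_i)\ne Y_i\}}
+\sum_{i\in I_0}\delta_m(X_i)+\delta_m(x).
\end{equation}
Let $r_m(x)\in\{1,\dots,M\}$ be the rank of $S_m(x)$ in increasing order, with ties broken by the index $m$, and let $e_m=\sum_{i\in I_0}\II_{\{v_m(X_i)\ne Y_i\}}$. The aggregated classifier is
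\begin{equation}\label{rule}
g_S(x)=\II_{\{\sum_{m=1}^M W_m(x)v_m(x)>1/2\}},\qquad
W_m(x)=\frac{r_m(x)^{-3}\,2^{-e_m}}{\sum_{m'=1}^M r_{m'}(x)^{-3}\,2^{-e_{m'}}}.
\end{equation}

\begin{rmk}\label{one}
\begin{itemize}
\item[a)] If $l=1$, then $K=n$ and $I_0$ is empty. Since $\sum_{r\ge2}r^{-3}<1$, the expert of rank one decides alone. The rule then reads as follows. For each expert, add the number of its leave-one-out errors to the number of its leave-one-out fits that dissent at $x$, and follow the majority vote of the expert with the smallest total.
\item[b)] The rule treats the experts as black boxes. It requires $KM$ fits, none of which depends on $x$. Like $g_T$ it is nonlinear, because the weights depend on the opinions of the experts at $x$.
\end{itemize}
\end{rmk}

To measure what can be achieved by any method we define, for $l\ge0$,
\[
\RR(k,l,M,\beta)=\sup_{g_{1k},\dots,g_{Mk}}\ \inf_{g}\ \sup_{P:\ \min_m L_{mk}\le\beta}\PP\big(g(X)\ne Y\big).
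\]
Here $P$ is the law of $(X,Y)$ and $g$ runs over all classifiers built from $\mathcal D_n$, possibly randomized. They may depend on $\beta$ and on a complete description of the experts, and they need not split the sample.

\section{Finite sample results}\label{results}
The first theorem bounds the error of $g_S$ in terms of the best expert. The second one bounds from below the worst case error of every rule.

\begin{thm}\label{upper}
Consider any experts and any distribution such that $\min_m L_{mk}\le\beta$.
\begin{itemize}
\item[a)] If $l=1$, then
\[
\PP\big(g_S(X)\ne Y\big)\le4\sqrt{M\beta}+\frac{M}{n+1}.
\]
\item[b)] For every $l\ge1$,
\[
\PP\big(g_S(X)\ne Y\big)\le6\beta+\frac{100}{l}\log_2\Big(1+4\sqrt{Ml\beta}+\frac{2Ml}{n}\Big).
\]
\end{itemize}
\end{thm}

To state the lower bounds we write $\RR=\RR(k,l,M,\beta)$ and, for $l\ge1$,
\[
\psi=\frac1l\ln\big(1+\sqrt{Ml\beta}\big),\qquad
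\psi_0=\max\Big\{\frac1{\sqrt n},\frac ln\Big\}.
\]

\begin{thm}\label{lower}
Let $\mathcal F$ be uncountable, $k\ge1$, $M\ge2$ and $0\le\beta\le1/2$.
\begin{itemize}
\item[a)] If $l=0$ and $\beta>0$, then $\RR=1/2$.
\item[b)] If $l\ge1$, then
\[
\RR\ge\max\Big\{\beta,\ \frac1{15}\sqrt{\frac\beta l},\ \frac1{11n}\Big\}.
\]
\item[c)] If $l\ge1$, then $\RR\ge\frac1{40}\min\{\psi,\psi_0\}$.
\item[d)] If $\beta\ge2^{-k}$, then $\RR\ge\frac1{64}\min\{1,2^{-l}M\beta\}$.
\end{itemize}
Except for the trivial bound $\RR\ge\beta$, these bounds are obtained with distributions for which $L^*=0$.
\end{thm}

We write $u\asymp w$ if $u/w$ lies between two positive constants.

\begin{cor}\label{rates}
Let $\mathcal F$ be uncountable, $k,l\ge1$, $M\ge2$ and $0\le\beta\le1/2$.
\begin{itemize}
\item[1)] With constants that depend only on $M$,
\[
\RR\asymp\beta+\sqrt{\frac\beta l}+\frac1n .
\]
\item[2)] If $\beta\ge Ml/n^2$ and $\psi\le\psi_0$, then, with absolute constants,
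\[
\RR\asymp\beta+\frac1l\ln\big(1+\sqrt{Ml\beta}\big).
\]
\item[3)] Along any sequence of parameters with $l=1$ and $\beta\ge1/n$, we have $\RR\to0$ if and only if $M\beta\to0$.
\end{itemize}
In each case the upper bound is attained by $g_S$.
\end{cor}

\begin{rmk}
\begin{itemize}
\item[a)] When $L^*=0$, the error of an expert is its probability of differing from the Bayes rule, which is the quantity in \cite[Theorem 1]{cfkl}. If more than $M/2$ experts have $L_{mk}\le\beta$, their number makes aggregation easy: the majority vote of all $M$ has error at most $M\beta$, with $l=0$. The bound $\frac1{15}\sqrt{\beta/l}$ is proved with two experts, so by repeating them it holds, for even $M$, when half of the experts are good. With $l\sim\log k$, as suggested in \cite{cfkl}, an error $\beta=k^{-a}$, $0<a\le1$, then becomes $k^{-a/2}/\sqrt{\log k}$ in the worst case. To keep the order $\beta$ it is necessary and sufficient that $l$ be at least of order $1/\beta$.
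\item[b)] Part 2) shows that the price of having $M$ experts is not always logarithmic in $M$. For instance, $\RR\asymp\sqrt{M\beta}$ if $l=1$ and $M/n^2\le\beta\le1/(Mn)$.
\item[c)] The experts and distributions in Theorem \ref{lower} depend on $k$, $l$ and $\beta$, as is usual in minimax bounds, whereas the results of \cite{cfkl} are for a fixed distribution. Nothing is assumed here about the experts at sample sizes other than $k$. If the good expert were known to be about as good with $n/2$ observations, a hold-out of size $n/2$ would be enough.
\end{itemize}
\end{rmk}

\section{Two small examples}\label{examples}
Compared with a hold-out, the score (\ref{score}) has two additional features: it uses many splits, and it counts dissenting fits. The following examples, both with $M=2$, show what happens without them.

\subsection*{A single split}
Consider a rule that uses the first $k$ observations only through the experts fitted on them. This covers the hold-out and the rules $g_T(\cdot,\alpha)$ of \cite{cfkl} for each $\alpha$. Let $X$ take two values $x_0,x_1$, with $\PP(X=x_1)=1/(l+1)$. Let the experts ignore their data, $g_{1k}\equiv0$ and $g_{2k}=\II_{\{x_1\}}$, and let either $Y=g_{1k}(X)$ or $Y=g_{2k}(X)$. In both cases $\beta=0$. With probability at least $1/(e(l+1))$ we have $X=x_1$ while $x_1$ is absent from the last $l$ observations, and then the rule cannot distinguish the two cases. In one of them its error is therefore at least $1/(2e(l+1))$, however large $k$ is. The error of $g_S$ is $\mathcal O(1/n)$.

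\subsection*{Ordinary cross validation}
This example is in the spirit of those in \cite{kr}. Let $l=1$, let $X$ be uniform on $[0,1]$ and let $Y=\II_{\{X>1/2\}}$. The first expert is $\II_{\{x>1/2+\beta\}}$, with $\beta=n^{-1/2}$. The second one predicts everywhere the sum modulo $2$ of its training labels. When $Y_1+\dots+Y_n$ is even, the second expert makes no leave-one-out errors, so cross validation selects it with probability at least $1/2-(1-\beta)^n$. Each of its fits, and also their majority vote, is constant and has error $1/2$. The selected classifier thus has error at least $1/4-o(1)$. By Theorem \ref{upper}, the error of $g_S$ tends to zero.

\section{Concluding remarks}\label{conclusion}
\begin{itemize}
\item For a fixed number of arbitrary experts, one of which has vanishing error, one spare observation is necessary and sufficient for an aggregated rule whose worst case error vanishes as $k\to\infty$.
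\item For fixed $M\ge2$ and $l\ge1$ the optimal worst case error is of order $\beta+\sqrt{\beta/l}+1/n$. It is attained by an explicit rule that needs as many fits as $K$-fold cross validation.
\item For growing $M$ the order of $\RR$ is determined only in part of the range. For instance, if $l=1$ and $1/n\le\beta\le1/M$, we only know that it lies between $\sqrt\beta+M\beta$ and $\sqrt{M\beta}$.
\item Our inequalities are averaged over the training sample, and the constant in front of $\beta$ is not one. They do not give consistency when $L^*>0$. We do not settle whether one spare observation suffices when the good expert is only assumed to be close to the Bayes rule.
\end{itemize}

\section{Appendix: Proof of results}
The proof of Theorem \ref{upper} uses two lemmas. Put $(X_{n+1},Y_{n+1})=(X,Y)$, $J_0=I_0\cup\{n+1\}$ and $J_j=I_j$ for $1\le j\le K$. The blocks $J_0,\dots,J_K$ all have size $b$. We write $S_m=S_m(X)$, $r_m=r_m(X)$ and
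\[
D_{mi}=\II_{\{v_m(X_i)\ne Y_i\}},\qquad D_m=\sum_{i\in J_0}D_{mi}.
\]
The first lemma says that no expert can often be wrong while having a small score. Its proof is the counting argument of \cite{jack}, applied to blocks.

\begin{lem}\label{tournament}
For every $m$ and every $t\ge0$,
\[
\PP(D_m\ge1,\ S_m\le t)\le\frac{2t+1}{K+1}.
\]
\end{lem}
\begin{proof}[Proof of Lemma \ref{tournament}]
Together with $(X,Y)$ we are using $k+2b$ observations. For distinct $i,j\in\{0,\dots,K\}$, let $f^{ij}=f^{ji}$ be the $m$-th expert trained on the $k$ observations outside $J_i\cup J_j$, so that $f^{0j}=g_m^{(j)}$. Say that $i$ \emph{beats} $j$ if $f^{ij}$ makes at least one error on $J_i$ and none on $J_j$. Two indices cannot beat each other.

Let $G$ be the set of indices that fail to beat at most $t$ of the other $K$. Each unordered pair in $G$ accounts for at least one such failure. Hence $|G|(|G|-1)/2\le t|G|$, and so $|G|\le2t+1$. The blocks are iid, so all indices have the same probability of belonging to $G$, and
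\[
\PP(0\in G)=\frac{\EE|G|}{K+1}\le\frac{2t+1}{K+1}.
\]

Now assume that $D_m\ge1$ and $S_m\le t$. If $g_m^{(j)}$ makes no error on $J_j$ and agrees with $v_m$ at all the points of $J_0$, then $0$ beats $j$. Every other $j$ contributes at least one to (\ref{score}), so there are at most $t$ of them. Therefore $0\in G$.
\end{proof}

\begin{lem}\label{vote}
The classifier (\ref{rule}) satisfies
\[
\PP\big(g_S(X)\ne Y\big)\le\frac1b\,\EE\min_{m}\big(3D_m+10\log_2r_m\big).
\]
\end{lem}
\begin{proof}[Proof of Lemma \ref{vote}]
Define
\[
Z=\sum_m r_m^{-3}2^{-D_m},\qquad q_m=\frac{r_m^{-3}2^{-D_m}}{Z},\qquad Q_i=\sum_m q_mD_{mi}\quad(i\in J_0).
\]
Since $e_m=D_m-D_{m,n+1}$, the weight $W_m(X)$ is proportional to $2q_m$ if $v_m(X)\ne Y$, and to $q_m$ otherwise. Thus $g_S(X)\ne Y$ implies $2Q_{n+1}\ge1-Q_{n+1}$, that is, $Q_{n+1}\ge1/3$.

The fits $g_m^{(j)}$ do not use the observations in $J_0$, and $S_m$, $r_m$ and $D_m$ are symmetric functions of those observations. Hence the $Q_i$, $i\in J_0$, have the same law, and
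\[
\PP\big(g_S(X)\ne Y\big)\le\frac{\EE H}{b},\qquad H=\sharp\{i\in J_0:Q_i\ge1/3\}.
\]
Let $\zeta=\sum_{r\ge1}r^{-3}$, which satisfies $\zeta^3<2$. By Jensen's inequality,
\[
H\le3\sum_{i\in J_0}Q_i=3\sum_mq_mD_m\le3\log_2\sum_mq_m2^{D_m}\le3\log_2\frac\zeta Z .
\]
For each $m$ we have $Z\ge r_m^{-3}2^{-D_m}$, and therefore $H<1+3D_m+9\log_2r_m$. If $r_m=1$ this gives $H\le3D_m$, because $H$ is an integer. If $r_m\ge2$, then $1\le\log_2r_m$. In both cases $H\le3D_m+10\log_2r_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $m^*$ be such that $L_{m^*k}\le\beta$. For $i\in J_0$, let $F_i$ be the number of $j$ with $g_{m^*}^{(j)}(X_i)\ne Y_i$. Then $\EE F_i\le K\beta$. Since $v_{m^*}$ is a majority vote, $\delta_{m^*}(X_i)\le F_i$ and $D_{m^*i}\le2F_i/K$. The double sum in (\ref{score}) has expectation at most $Kb\beta$, so
\begin{equation}\label{good}
\EE S_{m^*}\le2Kb\beta,\qquad \EE D_{m^*}\le2b\beta .
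\end{equation}
Put
\[
N(t)=\sharp\{m:D_m\ge1,\ S_m\le t\},\qquad N=N(S_{m^*}).
\]
For $u\ge1$ and $t>0$, Markov's inequality, (\ref{good}) and Lemma \ref{tournament} give
\[
\PP(N\ge u)\le\PP(S_{m^*}>t)+\PP\big(N(t)\ge u\big)\le\frac{2Kb\beta}{t}+\frac{M(2t+1)}{(K+1)u}.
\]
Taking the infimum over $t$ we get
\begin{equation}\label{tail}
\PP(N\ge u)\le\frac{\tau}{\sqrt u},\qquad \tau=4\sqrt{Mb\beta}+\frac{M}{K+1}.
\end{equation}

a) Here $b=1$ and $K=n$. By Remark \ref{one} a), if $g_S(X)\ne Y$, then the expert of rank one has $D_m=1$. Its score is at most $S_{m^*}$, so $N\ge1$. The claim is (\ref{tail}) with $u=1$.

b) Let $m'$ be the expert of smallest rank in the set $\{m^*\}\cup\{m:D_m=0\}$. Then $D_{m'}\le D_{m^*}$. Every expert ranked before $m'$ has $D_m\ge1$ and $S_m\le S_{m^*}$, so $r_{m'}\le1+N$. From Lemma \ref{vote} and (\ref{good}),
\begin{equation}\label{almost}
\PP\big(g_S(X)\ne Y\big)\le6\beta+\frac{10}{b}\,\EE\log_2(1+N).
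\end{equation}
As $N$ is an integer, $\log_2(1+N)\le\sharp\{j\ge0:2^j\le N\}$. By (\ref{tail}),
\[
\EE\log_2(1+N)\le\sum_{j\ge0}\min\{1,\tau2^{-j/2}\}\le5\log_2(1+\tau).
\]
Indeed, if $\tau\le1$ the sum is at most $4\tau\le4\log_2(1+\tau)$. If $\tau>1$ it is at most $(2\log_2\tau+1)+4$, and $32\tau^2\le(1+\tau)^5$.

Finally, $l/2\le b\le l$ and $K+1\ge(k+b)/b\ge n/(2b)$, so that $\tau\le4\sqrt{Ml\beta}+2Ml/n$. Substituting in (\ref{almost}) completes the proof.
\end{proof}

Parts a), b) and c) of Theorem \ref{lower} come from one construction. In it the label is a sum of hidden bits, and a new point may involve a bit that the sample has never touched. Every rule then has to guess. The good expert knows the sum of all the bits, so it can fail only if a second bit is untouched as well. This is the origin of the square root.

\begin{lem}\label{lines}
Let $\mathcal F$ be uncountable, $l\ge0$, $M\ge2$, $\beta\ge0$ and $0<h<1$. Let $A\ge1$ be an integer and put $\lambda=A(1-h)^k$. Assume one of the following conditions:
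\begin{itemize}
\item[(i)] $A=1$;
\item[(ii)] $h(1-h)\lambda^2\le\beta$;
\item[(iii)] $4h\sinh^2(\lambda)\exp(kh^2\lambda^2/2)\le M\beta$.
\end{itemize}
Then
\[
\RR\ge\frac12\Big[1-\big(1-h(1-h)^n\big)^A\Big]\ge\frac12\Big[1-\exp\big(-h\lambda(1-h)^l\big)\Big].
\]
\end{lem}
\begin{proof}[Proof of Lemma \ref{lines}]
The second inequality follows from $1-x\le e^{-x}$. We prove the first one.

\emph{The distributions.} Let $\mathbb T=\mathbb R/\mathbb Z$ and let $\mathbb F_2$ be the field with two elements. All uncountable separable and complete metric spaces are Borel isomorphic, so we may take $\mathcal F=(\mathbb T^2\cup\{*\})^A$. The coordinate $a$ is \emph{visible} in $x$ if $x(a)\ne*$. A \emph{line of type} $\epsilon\in\mathbb F_2$ is a set $\{(u,c+(-1)^\epsilon u):u\in\mathbb T\}$ with $c\in\mathbb T$.

For $\sigma\in\mathbb F_2^A$ and $\theta\in\mathbb T^A$ we define $P_{\sigma,\theta}$ as follows. The coordinates of $X$ are independent. Each one is visible with probability $h$, and in that case
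\[
X(a)=\big(U_a,\ \theta_a+(-1)^{\sigma_a}U_a\big),\qquad U_a\text{ uniform on }\mathbb T .
\]
The label is $Y=f_\sigma(X)$, where $f_\sigma(x)$ is the sum in $\mathbb F_2$ of the $\sigma_a$ over the coordinates visible in $x$. In particular $L^*=0$.

\emph{Every rule has to guess.} Draw $\sigma$ and $\theta$ uniformly and independently. With probability $1-(1-h(1-h)^n)^A$, some coordinate is visible in $X$ and in none of $X_1,\dots,X_n$. Condition on a pattern of visible coordinates for which this happens, and fix such a coordinate $a$. The pair $(\sigma_a,\theta_a)$ does not enter $\mathcal D_n$. It enters $X$ only through $\theta_a+(-1)^{\sigma_a}U_a$, which is uniform on $\mathbb T$ whatever the values of $\sigma_a$ and $U_a$. So $\sigma_a$ is independent of $(\mathcal D_n,X,(\sigma_{a'})_{a'\ne a})$, and $Y$ is a fair coin given $(\mathcal D_n,X)$. It follows that every rule has error at least $\frac12[1-(1-h(1-h)^n)^A]$ under some $P_{\sigma,\theta}$. It remains to find $M$ experts such that $\min_mL_{mk}\le\beta$ under every $P_{\sigma,\theta}$.

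\emph{The experts.} Let $s=1$ in cases (i) and (ii), and $s=\lfloor\log_2M\rfloor$ in case (iii). Let $\Gamma$ be an $s\times A$ matrix over $\mathbb F_2$ whose first row is $(1,\dots,1)$. We define one expert for each $\gamma\in\mathbb F_2^s$, and complete the list by repetition. Given $k$ observations and a point $x$, expert $\gamma$ looks for the lexicographically first $\sigma'\in\mathbb F_2^A$ such that
\begin{itemize}
\item $\Gamma\sigma'=\gamma$;
\item $f_{\sigma'}(X_i)=Y_i$ for $i=1,\dots,k$;
\item for each $a$, the values among $X_1(a),\dots,X_k(a),x(a)$ that differ from $*$ lie on a common line of type $\sigma'_a$.
\end{itemize}
It answers $f_{\sigma'}(x)$, or $0$ if there is no such vector.

Fix $(\sigma,\theta)$ and consider the expert $\gamma=\Gamma\sigma$ at $x=X$. It finds some $\sigma'$, because $\sigma$ satisfies the three requirements. Put $\kappa=\sigma'-\sigma$. Among the $k+1$ points $X_1,\dots,X_k,X$, let $C_0$ be the set of coordinates visible in none, $C_i$ the set of those visible only in $X_i$ ($1\le i\le k$), and $C_{k+1}$ the set of those visible only in $X$.

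Two points of a line, with abscissas $u$ and $u'$, lie on a line of the other type only if $2(u-u')=0$. Hence, almost surely, the support of $\kappa$ is contained in $C_0\cup\dots\cup C_{k+1}$. Since $\sigma'$ reproduces the training labels, $\kappa$ has an even number of ones in each of $C_1,\dots,C_k$. If the expert errs, $\kappa$ has an odd number of ones in $C_{k+1}$. It then also has an odd number of ones in $C_0$, by the first row of $\Gamma\kappa=0$.

Call a vector \emph{dangerous} if it is supported in $C_0\cup\dots\cup C_{k+1}$, is odd on $C_0$ and on $C_{k+1}$, and is even on each of $C_1,\dots,C_k$. We have shown that the error of the expert is at most
\[
\pi(\Gamma)=\PP(\ker\Gamma\text{ contains a dangerous vector}).
\]
This number does not depend on $(\sigma,\theta)$. Indeed, the coordinates fall independently in $C_0$ with probability $p_0=(1-h)^{k+1}$, and in each other $C_i$ with probability $p_1=h(1-h)^k$.

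\emph{Cases (i) and (ii).} A dangerous vector requires a coordinate in $C_0$ and a different one in $C_{k+1}$. Therefore $\pi(\Gamma)\le A(A-1)p_0p_1$. This is zero in case (i), and at most $h(1-h)\lambda^2\le\beta$ in case (ii).

\emph{Case (iii).} A dangerous vector corresponds to a choice of subsets $B_i\subset C_i$, $0\le i\le k+1$, whose sizes $j_i$ have the prescribed parities. There are at most $\prod_iA^{j_i}/j_i!$ families of disjoint subsets of $\{1,\dots,A\}$ with these sizes. Each satisfies the inclusions with probability $p_0^{j_0}p_1^{j_1+\dots+j_{k+1}}$. Summing over the sizes, the expected number of dangerous vectors is at most
\[
\sinh(Ap_0)\,\sinh(Ap_1)\,\cosh^k(Ap_1)\le h\sinh^2(\lambda)\exp(kh^2\lambda^2/2).
\]
Here we used $Ap_0\le\lambda$, $Ap_1=h\lambda$, $\sinh(h\lambda)\le h\sinh\lambda$ and $\cosh x\le e^{x^2/2}$. Choose the last $s-1$ rows of $\Gamma$ independently and uniformly. A dangerous vector is nonzero, so it lies in $\ker\Gamma$ with probability at most $2^{1-s}\le4/M$. By (iii) the mean of $\pi(\Gamma)$ is at most $\beta$, and we fix a matrix with $\pi(\Gamma)\le\beta$.
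\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
a) A coin toss shows that $\RR\le1/2$. Take integers $\lambda\ge1$ and $j\ge\max\{2,\lambda^2/\beta\}$, and put $h=1-1/j$ and $A=\lambda j^k$. Condition (ii) of Lemma \ref{lines} holds, so $\RR\ge\frac12(1-e^{-\lambda/2})$. Now let $\lambda\to\infty$.

b) If $Y$ is independent of $X$ and $\PP(Y=1)=\beta$, the constant expert $0$ has error $\beta$ and no rule does better. Hence $\RR\ge\beta$. Next, Lemma \ref{lines} with $A=1$ and $h=1/(n+1)$ gives $\RR\ge1/(2e(n+1))\ge1/(11n)$.

For the remaining bound, and for c), we may assume that $\beta>0$. Put $h=1/(2l)$, so that $(1-h)^l\ge1/2$. We claim that
\begin{equation}\label{claim}
\RR\ge h\lambda_0/10
\end{equation}
for every real $\lambda_0\in(0,1/h]$ which satisfies (ii) or (iii) in place of $\lambda$. Let $A=\lfloor\lambda_0(1-h)^{-k}\rfloor$. If $A\ge1$, then $\lambda_0/2\le\lambda\le\lambda_0$. So $\lambda$ satisfies the same condition, and Lemma \ref{lines} gives
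\[
\RR\ge\tfrac12\big(1-e^{-h\lambda_0/4}\big)\ge\tfrac12\big(1-e^{-1/4}\big)h\lambda_0\ge h\lambda_0/10 .
\]
If $A=0$, then $\lambda_0<(1-h)^k\le2(1-h)^n$, and case (i) of the lemma gives $\RR\ge h(1-h)^n/2\ge h\lambda_0/4$. This proves (\ref{claim}).

The value $\lambda_0=\sqrt{\beta/h}$ satisfies (ii), and $h\lambda_0=\sqrt{\beta/(2l)}\le1$. From (\ref{claim}) we get $\RR\ge\frac1{15}\sqrt{\beta/l}$.

c) Let $\rho=\min\{\psi,\psi_0\}\le1$ and $\lambda_0=l\rho/2$, so that $h\lambda_0=\rho/4$. From $\rho\le\psi_0$ we have $n\rho^2\le\max\{1,l\rho\}\le1+2\lambda_0$, and hence
\[
\exp(kh^2\lambda_0^2/2)\le\exp(n\rho^2/32)\le2e^{2\lambda_0}.
\]
Using now $\rho\le\psi$,
\[
4h\sinh^2(\lambda_0)\exp(kh^2\lambda_0^2/2)\le2h\big(e^{2\lambda_0}-1\big)^2=\frac{(e^{l\rho}-1)^2}{l}\le M\beta .
\]
So $\lambda_0$ satisfies (iii), and (\ref{claim}) gives $\RR\ge\rho/40$.

d) We use linear functions over $\mathbb F_2$, as \cite{gnsw,nuw} do for the estimation of the risk. Let $s=\lfloor\log_2M\rfloor$ and $d=s+\lfloor k+\log_2\beta\rfloor\ge s$. Let $X$ be uniform on a copy of $\mathbb F_2^d$ in $\mathcal F$, and $Y=\langle\sigma,X\rangle$. Expert $\gamma\in\mathbb F_2^s$ predicts with the first vector $\sigma'$ that begins with $\gamma$ and reproduces the training labels, and answers $0$ if there is none. If $\sigma$ begins with $\gamma$, this expert recovers $\sigma$ unless a nonzero vector that begins with $s$ zeros is orthogonal to $X_1,\dots,X_k$. Its error is therefore at most $2^{d-s-k}\le\beta$.

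The number of nonzero vectors orthogonal to $X_1,\dots,X_n$ is a sum of pairwise independent indicators, with mean $\nu=(2^d-1)2^{-n}\ge2^{-l}M\beta/8$. By the second moment inequality it is positive with probability at least $\nu/(1+\nu)\ge\frac12\min\{1,\nu\}$. In that case $X$ lies outside the span of $X_1,\dots,X_n$ with probability at least $1/2$. When it does, and $\sigma$ is uniform, $Y$ is a fair coin given $(\mathcal D_n,X)$. Thus $\RR\ge\frac18\min\{1,\nu\}$, which implies d).
\end{proof}

\begin{proof}[Proof of Corollary \ref{rates}]
1) By $\ln(1+x)\le x$, the bound in Theorem \ref{upper} b) is at most an absolute constant times $\beta+\sqrt{M\beta/l}+M/n$. The lower bound is Theorem \ref{lower} b).

2) The condition $\beta\ge Ml/n^2$ means that $Ml/n\le\sqrt{Ml\beta}$. Since $\ln(1+6x)\le6\ln(1+x)$, Theorem \ref{upper} b) gives $\RR\le6\beta+600\psi/\ln2$. Theorem \ref{lower} b) and c) give $\RR\ge\max\{\beta,\psi/40\}$.

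3) Here $\beta\ge1/(k+1)\ge2^{-k}$. By Theorem \ref{lower} d) and Theorem \ref{upper} a),
\[
\tfrac1{128}\min\{1,M\beta\}\le\RR\le4\sqrt{M\beta}+M\beta.\qedhere
\]
\end{proof}

\end{document}
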